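# Exact Reward Learning from Quantized Trajectory Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who scores trajectories usually does so on a coarse scale. The analysis of Distance Minimization IRL (DM-IRL) treats the rounding as bounded noise, which leaves an error term that no amount of data removes. We ask whether rounding really loses information, and find that the answer depends on the arithmetic of the discount factor γ. For rational γ, pass/fail verdicts determine the whole reward function up to scale, in every reversible navigation domain with a stay action, if and only if γ > (√5−1)/2. Among all real γ ≥ 1/√2 there are exactly two exceptions, 0.7548… and 0.7244…. For rational γ > 1/√2, the number and length of the scored trajectories need only be polylogarithmic in the inverse accuracy. The main tool is a new density theorem for expansions in non-integer bases.

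## Introduction

DM-IRL learns a reward function by regressing an expert's scores on the discounted features of trajectories (El Asri, Laroche, and Pietquin 2013). Burchfiel, Tomasi, and Parr (2016) show that, under a coverage condition, the learned policy loses at most $2(\delta+\epsilon)$, where $\delta$ is the scoring error and $\epsilon$ the regression error. For a judge who awards stars, $\delta$ can be half a star however many trajectories are scored.

Is that half star really lost? There is good reason to expect so. A deterministic judge repeats the same rounding error, so averaging does not help. A trajectory also says something precise only when its score is close to a boundary between grades. To learn about a distant region, the learner may need a trajectory that travels there and still lands almost exactly on a boundary.

We show that discounting supplies such trajectories. By stepping back and forth between two adjacent states, an agent writes digits in base $1/\gamma$. If these digits can be tuned finely enough, they act as a vernier, and the rest of the trajectory can be compared with any real number. Table 1 shows when this is possible. The conditions do not depend on the size of the domain.

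**Table 1: Do pass/fail verdicts always determine the reward?**

| Discount factor | Answer |
|---|---|
| $\gamma\le(\sqrt5-1)/2$ | No |
| $1/\gamma$ is a Pisot number | No |
| $\gamma>(\sqrt5-1)/2$, rational or transcendental | Yes |
| $\gamma\ge1/\sqrt2$, other than $0.7548\ldots$ and $0.7244\ldots$ | Yes |

In the positive cases, $L_\infty$ DM-IRL on rounded scores of random trajectories converges to the true reward. We also bound the number and length of the trajectories that an active learner needs.

## Related Work

If scoring errors are arbitrary and bounded by $\delta$, then with $k$ features a small number of scores gives loss $O(\delta\sqrt k)$, and this is essentially tight (Lattimore, Szepesvári, and Weisz 2020). Vanishing error from coarse trajectory feedback is usually obtained by assuming random labels with a known link to the return (Chatterji et al. 2021; Ren and Xie 2026). Skalse et al. (2023) study which rewards are identified by exact returns and by pairwise comparisons. Our judge is deterministic and compares every trajectory with one fixed mark.

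In signal processing, estimates consistent with all quantized measurements can beat the bin width when the measurement vectors are rich enough (Goyal, Vetterli, and Thao 1998). Here the MDP dictates those vectors. Non-integer bases are also used to obtain high accuracy from one-bit quantizers in β-encoders (Daubechies et al. 2006).

The closest mathematical work concerns expansions with digits 0 and 1 in a base $\beta\in(1,2)$. Erdős, Joó, and Komornik (1990) showed that below the golden ratio every interior point has a continuum of expansions. We need the stronger property that the *residuals* of these expansions are dense, which is tied to the existence of an expansion containing every finite word (Erdős and Komornik 1998; Baker 2014). It holds for almost every point (Sidorov 2003). For *every* point, it follows from known results when $\beta\le2^{1/3}$ (Akiyama and Komornik 2013), and when $\beta<\sqrt2$ and $\beta^2$ is not Pisot (Feng 2016). We know of no earlier result for every point in a base above $\sqrt2$.

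Theorem 2 settles the remaining bases up to $\sqrt2$. Apart from countably many bases, it also reaches the golden ratio, which is optimal. Its use of many scales in the absence of exact overlaps is in the spirit of Hochman (2014), but the argument is elementary.

## Method

Consider a finite MDP with known discount factor $\gamma\in(0,1)$, features $\boldsymbol\phi:S\to\mathbb R^k$, and true reward $\breve R(s)=\breve{\mathbf w}^T\boldsymbol\phi(s)$. A *trajectory* is a finite sequence of states that has positive probability under some policy. For any finite or infinite state sequence $\tau=s_0s_1\cdots$, let
$$v(\tau)=\sum_t\gamma^t\breve R(s_t).$$

A judge with mark $\theta$ *passes* $\tau$ if $v(\tau)\ge\theta$ and *fails* it otherwise. Any finer grading scale contains such a judge. A pair $(R',\theta')$ with scores $v'$ *explains* the verdicts if $v'\ge\theta'$ on every passed trajectory and $v'\le\theta'$ on every failed one. The verdicts *determine the reward* if the only such pairs are $c(\breve R,\theta)$ with $c\ge0$.

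A *terrain* is a strongly connected MDP in which every move can be reversed and the agent can always stay where it is. A *resting trajectory* is a trajectory continued by repeating its last state forever. A mark is *proper* if

- two resting trajectories with the same start state score on opposite sides of it, and
- no resting trajectory scores exactly $\theta$.

The second condition excludes only countably many marks. We call $\gamma$ **revealing** if the verdicts determine the reward for every terrain, every reward, and every proper mark.

For a base $\beta>1$, put $B=1/(\beta-1)$. For a word $\mathbf a\in\{0,1\}^n$ and a real number $x$, define
$$\xi(\mathbf a)=\sum_{i=1}^na_i\beta^{n-i},\qquad y(x,\mathbf a)=\beta^nx-\xi(\mathbf a).$$
We call $y(x,\mathbf a)$ a *residual* of $x$. Appending a digit $a$ maps a residual $y$ to $\beta y-a$.

Let $Y(x)$ be the set of all residuals of $x$, including $x$ itself. Let $X_n(\beta)$ be the set of values of $\xi$ on words of length $n$, and let $X(\beta)=\bigcup_nX_n(\beta)$. We call $\beta$ **fine** if $Y(x)$ is dense in $\mathbb R$ for every $x\in(0,B)$.

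Write $G=(1+\sqrt5)/2$. A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates all have modulus less than 1.

### Learning from Pass/Fail Scores

A *vernier* of period $\ell$ consists of a trajectory $\rho$ and two state sequences $\lambda_0,\lambda_1$ of length $\ell$, such that $\rho\lambda_{a_1}\cdots\lambda_{a_n}$ is a trajectory for every word $\mathbf a$, and
$$v(\rho\lambda_0^\infty)<\theta<v(\rho\lambda_1^\infty).\tag{1}$$

**Theorem 1.** *If a strongly connected MDP has a vernier of period $\ell$ and $\gamma^{-\ell}$ is fine, then the verdicts determine the reward. In particular, $\gamma$ is revealing whenever $1/\gamma$ is fine.*

*Proof:* Let $\beta=\gamma^{-\ell}$, and let $\sigma$ be any finite walk that begins with $\lambda_0$. Put
$$g=\gamma^{|\rho|}\beta\,\big(v(\lambda_1)-v(\lambda_0)\big),\qquad h=\theta-v(\rho\lambda_0^\infty),\qquad f(\sigma)=\gamma^{|\rho|}\big(v(\sigma)-v(\lambda_0^\infty)\big).$$
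Condition (1) says that $0<h<gB$, so $x=h/g$ lies in $(0,B)$. For $\tau=\rho\lambda_{a_1}\cdots\lambda_{a_n}\sigma$, expanding the score gives
$$\beta^n\big(v(\tau)-\theta\big)=f(\sigma)-g\,y(x,\mathbf a).\tag{2}$$
Suppose that $(R',\theta')$ explains the verdicts, and define $g',h',f'$ from it in the same way. Then
$$\beta^n\big(v'(\tau)-\theta'\big)=f'(\sigma)-g'y(x,\mathbf a)+\beta^n(g'x-h').\tag{3}$$

Since $Y(x)$ is dense, every open interval contains residuals of arbitrarily long words. Residuals in a bounded interval below $f(\sigma)/g$ give passed trajectories, so (3) forces $g'x-h'\ge0$. Residuals above it force the reverse inequality. Hence $h'=g'x$.

The function $y\mapsto f'(\sigma)-g'y$ is therefore nonnegative on a dense set below $f(\sigma)/g$ and nonpositive on a dense set above it. It follows that $c=g'/g\ge0$ and $f'(\sigma)=cf(\sigma)$. Subtracting this identity for $\sigma$ from the one for an extension $\sigma s$ gives $R'(s)=c\breve R(s)$. Every state $s$ can be reached in this way. Finally, $h'=ch$ gives $\theta'=c\theta$.

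For the second claim, take a terrain with a proper mark. Label each trajectory by the side of $\theta$ on which its resting continuation lies. The trajectories from some start state form a tree that contains both labels. Hence some $\rho$, ending in a state $s$, has a different label from an extension $\rho s'$. Then $\rho$ and the two states $s,s'$, in the appropriate order, form a vernier of period 1. □

### Discount Factors That Reveal the Reward

To prove density, we look for many disjoint places in a single expansion where changing the digits has almost the same tiny effect. Switching these changes on one at a time then moves the residual in small steps.

Fix $\beta\in(1,2)$. The *depth* of two distinct numbers $z,z'$ is the integer $d$ with $\beta^{-d-1}<|z-z'|\le\beta^{-d}$.

**Lemma 1.** *In a finite set of reals, at most $5^h$ points have $h$ or fewer distinct depths to the other points.*

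*Proof:* Deleting points creates no new depths, so assume that every point has at most $h$. The case $h=0$ is clear. If the set has diameter $W>0$, every point is at distance at least $W/2$ from some other point. Cut the set into five pieces of diameter at most $W/5$. Two distances of equal depth have ratio below 2, so within its piece each point has at most $h-1$ depths. Apply induction. □

Call a compact set $K\subset(0,B)$ *branching* if there are a length $L$ and, for each $y\in K$, two words of length $L$ with the following properties:

1. Both words take $y$ to a residual in $K$.
2. From any $y\in K$, the $2^n$ ways of making $n$ successive choices between the two available words give $2^n$ distinct residuals.

**Lemma 2.** *If $K$ is branching, then $Y(x)$ is dense in $\mathbb R$ for every $x\in K$.*

*Proof:* Starting from $x$, make an infinite sequence of choices by fair coin flips. This produces a sequence of digits whose residual lies in $K$ at every multiple of $L$.

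*1) Each block has many detours.* Consider a block of $n$ consecutive choices that ends at digit position $E$. Given the earlier choices, the residual at $E$ is uniform on $2^n$ distinct points of $K$. For $n\ge5$ we have $5^{n/3}\le2^{n-1}$. By Lemma 1, with probability at least $1/2$ the residual has at least $n/3$ distinct depths to the other outcomes of the block.

These depths are bounded below by a constant, because $K$ is bounded. They are bounded above by a number $D(n)$ that does not depend on the earlier choices, because all the differences belong to the finite set $X_{nL}(\beta)-X_{nL}(\beta)$. So for large $n$, with probability at least $1/2$, at least $n/6$ of the depths lie in $[n/12,D(n)]$.

For each depth $d$ in this range that occurs, select one alternative outcome at that depth. Call it a *detour* of *scale* $E+d$. Taking the detour means replacing the digits of this block and leaving all other digits alone. A block has at most one detour of each scale, and at least $n/12$ detours in expectation.

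*2) Many detours share a scale.* Fix a large integer $m$ and put $J=12(L+1)m$. Choose block sizes $n_1<\dots<n_J$ with
$$n_1\ge12m,\qquad n_{j+1}/12>D(n_j)+Ln_j.\tag{4}$$
Let $N$ be a common multiple of the $n_j$ that exceeds every $D(n_j)$. For each $j$, partition the first $N$ choices into blocks of size $n_j$.

The expected total number of detours is at least $JN/12$, and all their scales lie in $\{1,\dots,(L+1)N\}$. Hence, for some outcome of the coin flips, there are $m$ detours with the same scale $q$.

*3) These detours are disjoint.* Two of them with the same block size come from different blocks of one partition. A block of size $n_j$ with a detour of scale $q$ occupies digit positions in
$$\big(q-D(n_j)-Ln_j,\ q-n_j/12\big].$$
By (4), these ranges are disjoint for different $j$, and all of them end by position $q-m$.

*4) They fill an interval.* Cut the digit sequence at a position $q-e$ divisible by $L$, where $\log_\beta m-L<e\le\log_\beta m$. For large $m$, all $m$ detours precede the cut. The residual at the cut lies in $K$. Each detour changes it by an amount whose absolute value is in $(\beta^{-e-1},\beta^{-e}]$, and the changes add.

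The residuals obtained from all subsets of the detours therefore span an interval that meets $K$ and has length at least $m\beta^{-e-1}\ge1/\beta$. Consecutive residuals are at most $\beta^{-e}<\beta^L/m$ apart. Let $m\to\infty$ and use compactness of $K$. The closure of $Y(x)$ then contains an interval of length $1/\beta$ that meets $K$.

*5) They fill the line.* Since $K\subset(0,B)$, the closure contains an interval of some radius $r>0$ centered in $[0,B]$. The closure is invariant under $y\mapsto\beta y$ and $y\mapsto\beta y-1$. Because $\beta<2$, one of these maps keeps the center in $[0,B]$. Iterating gives intervals of radius $\beta^nr$ centered in $[0,B]$, and these cover $\mathbb R$. □

We will use two elementary facts.

**(F1)** For $1<p<2$, consecutive elements of $X_t(p)$ differ by at most 1. This follows by induction from $X_{t+1}=X_t\cup(p^t+X_t)$ and $p^t\le1+\max X_t$.

**(F2)** Starting from $x\in(0,B)$, append the digit 1 as long as the residual is at least $\beta^{-1/2}$. Each step multiplies $B-y$ by $\beta$. The process therefore stops within $\log_\beta(B/(B-x))$ steps, at a residual $x'$ with $\min(x,\sqrt\beta-1)\le x'<\beta^{-1/2}$.

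We also use the following theorem of Feng (2016): *if $1<\beta<\sqrt2$ and $\beta^2$ is not Pisot, then the gaps between consecutive elements of $X(\beta)$ tend to zero.*

**Theorem 2.** *A base $\beta>1$ is fine in each of the following cases:*

*(a) $\beta<G$, and $\beta$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$;*

*(b) $\beta\le\sqrt2$, and $\beta$ is not Pisot.*

*Proof:* Fix $x\in(0,B)$.

(a) We use the branching argument of Erdős, Joó, and Komornik (1990). The inequality $\beta<G$ is equivalent to $B>\beta$. Choose $\eta>0$ so small that $x\in K=[\eta,B-\eta]$ and $1+\eta\le(B-\eta)/\beta$. From the interval
$$U=\big[(1+\eta)/\beta,\ (B-\eta)/\beta\big],$$
both digits lead into $K$.

For a point of $K$ to the left of $U$, the digit 0 multiplies it by $\beta$ and gives a value below $1+\eta$. The point cannot jump over $U$, so it enters $U$ within a bounded number of steps. The reflection $y\mapsto B-y$ exchanges the digits and preserves $K$ and $U$, so the same holds on the right.

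Thus, for some $L$, every point of $K$ has two distinct words of length $L$ leading into $K$. By the hypothesis on $\beta$, distinct words of equal length give distinct residuals. So $K$ is branching, and Lemma 2 applies.

(b) Nonzero roots of the polynomials in (a) are algebraic units, so (a) covers $\beta=\sqrt2$. Assume then that $p=\beta^2<2$. By (F2), we may also assume $x<1$.

Suppose first that $p$ is not Pisot, and fix $z\in\mathbb R$. By Feng's theorem, the distance from $\beta^nx-z$ to $X(\beta)$ tends to zero. For large $n$ the nearest element is below $\beta^n$, so it lies in $X_n(\beta)$. Thus $z$ is a limit of residuals of $x$.

Suppose now that $p$ is Pisot. Then $\beta\notin\mathbb Q(p)$. Otherwise every other conjugate of $\beta$ would square to a conjugate of $p$ of modulus below 1, and $\beta$ would be Pisot.

Choose $0<\eta\le x$ with $\eta+\beta\le\beta/(p-1)$, and put $K=[\eta,\eta+\beta]$. This set contains $x$, and it lies in $(0,B)$ because $\beta/(p-1)<B$. Choose $t$ with $p^t\eta\ge1+\eta$, which implies $p^t\ge2$.

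For $y\in K$ and $b\in\{0,1\}$, let $u$ be the largest element of $X_t(p)$ for which
$$p^ty-b-\beta u\ge\eta.$$
Such an element exists because $u=0$ qualifies. The left side is at most $\eta+\beta$. This follows from (F1) if $u$ is not the maximum of $X_t(p)$, and from $\beta u\ge(p^t-1)(\eta+\beta)$ if it is. Moreover, $b+\beta u$ is the value of $\xi$ on a word of length $2t$. We thus have two words, one for each $b$, leading from $y$ into $K$.

After choices $b_1,\dots,b_n$, the value of $\xi$ has the form
$$\sum_jb_jp^{t(n-j)}+\beta u',\qquad u'\in X(p).$$
Since $\beta\notin\mathbb Q(p)$, this value determines the first sum. Since $p^t\ge2$, that sum determines the $b_j$. So $K$ is branching, and Lemma 2 applies. □

### Discount Factors That Hide the Reward

**Theorem 3.** *If $\gamma\le1/G$ or $1/\gamma$ is Pisot, then $\gamma$ is not revealing, even when trajectories may start at any state.*

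*Proof:* Let $\beta=1/\gamma$. We first find $x\in(0,B/\beta)$ and $\kappa>0$ such that
$$|y|\ge\kappa\quad\text{and}\quad y\ne B\qquad\text{for all }y\in Y(x).\tag{5}$$

If $\beta>G$, take $x=1/(\beta^2-1)$. The digits $0,1,0,1,\dots$ make the residual alternate between $x$ and $\beta x$. A first deviation from this pattern gives $\beta x-1<0$ or $\beta^2x>B$. Every further digit moves the residual farther from $[0,B]$, so (5) holds.

If $\beta$ is Pisot, which includes $\beta=G$, we use the norm argument of Garsia (1962). Take $x=1/P$, where $P$ is a large prime that divides neither the norm of $\beta$ nor that of $\beta-1$. A residual equal to 0 or $B$ would make $\beta^n/P$ or $(\beta-1)\beta^n/P$ an algebraic integer, which is impossible. So $Py=\beta^n-P\xi(\mathbf a)$ is a nonzero algebraic integer, and its norm has modulus at least 1. This gives
$$|y|\ge\frac1P\prod_{\beta'}\Big(1+P\sum_{i=0}^{n-1}|\beta'|^i\Big)^{-1},\tag{6}$$
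where $\beta'$ runs over the other conjugates of $\beta$. Each has $|\beta'|<1$, so (5) follows.

Now build the terrain.

1. Arrange states $u_0,\dots,u_\Delta$ in a path, with a stay move at each.
2. Let $\breve R(u_0)=1$, and let all other rewards be 0.
3. Let $\theta=\beta x$.
4. Let $R'$ agree with $\breve R$ except that $R'(u_\Delta)=\zeta\ne0$.
5. Choose $\Delta$ and $\zeta$ so that $(\gamma^\Delta+|\zeta|)/(1-\gamma)<\beta\kappa$.

Suppose that $\tau$ consists of $n$ states followed by $\sigma$. Let $\mathbf a$ record which of those $n$ states equal $u_0$. Then
$$v(\tau)-\theta=\gamma^n\big(v(\sigma)-\beta\,y(x,\mathbf a)\big).\tag{7}$$
A constant infinite $\sigma$ has $v(\sigma)\in\{0,\beta B\}$, so by (5) no resting trajectory scores $\theta$. Also $v(u_1^\infty)=0<\theta<B=v(u_1u_0^\infty)$. The mark is therefore proper.

Trajectories that avoid $u_\Delta$ have the same score under both rewards. For any other trajectory, let $\sigma$ begin at the first visit to $u_\Delta$. Then (7) holds for both $v$ and $v'$, and both $|v(\sigma)|$ and $|v'(\sigma)|$ are below $\beta\kappa$. In both cases the verdict depends only on the sign of $y(x,\mathbf a)$. Thus $R'$ yields the same verdicts as $\breve R$ and is not a multiple of it. □

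**Corollary 1.** *A rational or transcendental $\gamma$ is revealing if and only if $\gamma>(\sqrt5-1)/2$. Every $\gamma\ge1/\sqrt2$ is revealing, with exactly two exceptions: the reciprocals of the roots $1.3247\ldots$ of $z^3-z-1$ and $1.3802\ldots$ of $z^4-z^3-1$.*

*Proof:* No rational or transcendental $\beta>1$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. The two listed roots are the only Pisot numbers in $(1,\sqrt2]$ (Siegel 1944). Apply Theorems 1–3. □

**Corollary 2.** *Let $\gamma$ be revealing. Suppose that the expert on a terrain rounds each score to the nearest multiple of $2\delta$, with ties rounded up, and that some rounding boundary is a proper mark. Draw trajectories independently from a distribution that gives each trajectory positive probability. Then, almost surely, the reward learned by $L_\infty$ DM-IRL converges to $\breve R$, and its optimal policies are eventually optimal for $\breve R$.*

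*Proof:* Let $C_r$ be the set of rewards whose scores are within $\delta$ of the first $r$ reported scores. It is closed and convex. It contains $\breve R$, and hence also every $L_\infty$ regression solution.

Almost surely every trajectory is eventually drawn. Any $R'\in\bigcap_rC_r$ then explains the verdicts at the proper boundary $\theta$, with $\theta'=\theta$. This boundary is an odd multiple of $\delta$, so it is nonzero, and $R'=\breve R$.

By compactness, any given sphere around $\breve R$ is eventually disjoint from $C_r$. By convexity, $C_r$ then lies inside that sphere, which proves convergence. The discounted state occupancies of policies form a polytope, and a sufficiently small change of reward makes no suboptimal vertex optimal. This proves the last claim. □

### Learning from Limited Trajectories

Density alone says nothing about how long the trajectories must be. For rational bases we prove a quantitative version.

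**Lemma 3.** *For rational $\beta\in(1,\sqrt2)$ there is a constant $C$ such that, for every integer $m\ge2$, every real $z\ge\beta^{m^C}$ is within $\beta^{-m}$ of $X(\beta)$.*

*Proof:* Let $p=\beta^2$. All constants depend only on $\beta$.

Within a given finite set of reals, define *types* recursively. Every point has type $\emptyset$. For a finite set $T$ of integers with minimum $t$, a point $w$ has type $T$ if there is a point $w'$ such that both have type $T\setminus\{t\}$ and
$$p^{-t}\le w'-w<p^{1-t}.$$
Thus a point of type $T$ offers an optional increase at each scale in $T$, whichever of the earlier increases are taken.

*1) Large types exist.* The set $X_n(p)$ has $2^n$ distinct points, by the rational root theorem. If $b$ is the denominator of $p$, these points are $p^{-N}$-separated, where $N=\lceil n\log_pb\rceil$. Some half-open unit interval contains a subset $A$ of $\Omega((2/p)^n)$ of them.

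We count as in order shattering (Anstee, Rónyai, and Sali 2002). Begin with $A$ as a single class, and refine the classes for $t=N,N-1,\dots,1$. Before step $t$, each class is $p^{-t}$-separated and its points share a type. Mark a point if the next point of its class is less than $p^{1-t}$ to its right. Marked points gain $t$ in their type. Put the unmarked points in one subclass, and assign the marked points alternately to two others. Since $p<2$, all three subclasses are $p^{1-t}$-separated.

At the end, each class contains at most one point. If $h$ is the largest number of times that a point was marked, then
$$|A|\le\sum_{i\le h}\binom Ni2^i\le(2eN/h)^h.$$
Since $N=O(n)$, this forces $h\ge2cn$ for a constant $c>0$ and all $n\ge n_0$. Drop the elements below $cn$ from this type. We obtain a point of $X_n(p)$ with a type $T\subset[cn,N]$ of size at least $cn$.

*2) A few shifted types cover all scales.* The set $p^uX_n(p)$ uses the block of exponents $u,\dots,u+n-1$ and contains a point of type $T-u$. We choose disjoint blocks so that every $t\in\{1,\dots,m\}$ belongs to the types of at least two of them.

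Suppose the blocks chosen so far use only exponents below $H$. Take $n=\max(n_0,\lceil(H+m)/c\rceil)$, and choose $u$ uniformly from $\{H,\dots,N\}$. Each $t\in\{1,\dots,m\}$ lies in $T-u$ with probability $|T|/(N-H+1)$, which is at least a constant $c'>0$. Some $u$ therefore meets at least a $c'/2$ fraction of the outstanding requirements.

There are $2m$ requirements initially, so $O(\log m)$ blocks suffice. Each block replaces $H$ by $O(H+m)$, so at the end $H\le m^{O(1)}$.

*3) Greedy approximation.* Let $w_0\in X_H(p)$ be the sum of the selected points of the blocks. For $z\ge w_0$, fact (F1) gives $w_1\in X(p)$ with
$$r=z-w_0-\beta w_1\in[0,\beta)\subset[0,p).$$
Process $t=1,\dots,m$ in order, with $0\le r<p^{2-t}$ before step $t$. While $r\ge p^{1-t}$, take an increase at scale $t$ from one of the two blocks that offer it, and subtract that increase from $r$. The remainder stays nonnegative. Two increases suffice to bring it below $p^{1-t}$, because $p^2-2<p$.

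At the end, $r<p^{1-m}\le\beta^{-m}$ and $z-r\in X(p)+\beta X(p)=X(\beta)$. Finally, $w_0\le p^H/(p-1)\le\beta^{m^C}$ for a suitable $C$. □

Suppose now that the learner may choose the trajectories to be scored on a terrain of diameter $\Delta$, and knows a vernier $(\rho,s^-,s^+)$ of period 1. Fix the unidentifiable scale by setting $\breve R(s^+)-\breve R(s^-)=1$. The learner does not know $\theta$. It knows a bound $\Lambda\ge2$ such that $|\breve R|\le\Lambda$ and the number $x$ in (2) lies in $[1/\Lambda,B-1/\Lambda]$.

**Theorem 4.** *For every rational $\gamma>1/\sqrt2$ there is a constant $C$ with the following property. Let $0<\zeta<1$ and $m=\lceil\Delta+\log_2(k\Lambda/\zeta)\rceil$. The learner can find $\hat{\mathbf w}$ with $\max_s|\hat{\mathbf w}^T\boldsymbol\phi(s)-\breve R(s)|\le\zeta$ from at most $Ckm+m^C$ verdicts, on trajectories of length at most $|\rho|+m^C$.*

*Proof:* Choose at most $k$ states $u_j$ whose features form a maximum-volume basis of the span of all state features, that is, a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, every $\boldsymbol\phi(s)$ has coefficients of modulus at most 1 in this basis. It suffices to estimate each $\breve R(u_j)$ within $\zeta/k$ and interpolate.

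Let $\beta=1/\gamma$, and fix a word length $n$. By (2), the trajectory built from $\mathbf a$ and $\sigma$ passes exactly when
$$\xi(\mathbf a)\ge Q(\sigma):=\beta^nx-f(\sigma)/g.$$
Every $Q(\sigma)$ is within $Z=2\Lambda/(1-\gamma)$ of $\beta^nx$. Let $\sigma_j$ be a shortest walk from $s^-$ to $u_j$. Then
$$Q(\sigma_j)-Q(\sigma_ju_j)=\gamma^{|\sigma_j|+1}\breve R(u_j).$$
So it suffices to find at most $2k$ values of $Q$, each within $4\eta$, where $\eta=\gamma^{\Delta+2}\zeta/(8k)$.

We claim that, for some $n\le m^{O(1)}$ independent of $x$, every point within $4Z$ of $\beta^nx$ is within $\eta$ of $X_n(\beta)$. By (F2), a prefix of $O(\log\Lambda)$ ones leaves a residual $x'$ with $\Omega(1/\Lambda)\le x'<\beta^{-1/2}$. Let $n'$ be the number of remaining digits. Take $n$ to be a sufficiently large power of $m$. Then every point within $4Z$ of $\beta^{n'}x'$ is below $\beta^{n'}-1$, and is above the threshold of Lemma 3 for accuracy $\eta$. The element supplied by that lemma is below $\beta^{n'}$, so it lies in $X_{n'}(\beta)$. This proves the claim.

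Binary search over the sorted set $X_n(\beta)$ now finds the first value of $Q$ within $2\eta$, using at most $n+1$ verdicts. This places all the other values in a known interval of length $O(Z)$ that lies within $4Z$ of $\beta^nx$.

For each of them, repeatedly query the element of $X_n(\beta)$ nearest to the midpoint of the current interval. While the interval has length at least $4\eta$, each verdict removes at least a quarter of it. Hence $O(\log(Z/\eta))=O(m)$ verdicts suffice for each value. Every trajectory used has length at most $|\rho|+n+\Delta+2$. □

Theorem 4 does not extend to all revealing discount factors. Suppose that $\beta$ is a Salem number of degree $d$: an algebraic integer whose other conjugates have modulus at most 1, with equality for some. Then (6) gives $|y|=\Omega(H^{1-d})$ for words of length at most $H$. Apply the construction of Theorem 3 with $\Delta=\lceil\log_\beta(1/\zeta)\rceil$. Detecting a reward difference of $\zeta$ then requires trajectories of length $\Omega(\zeta^{-1/(d-1)})$. Lehmer's number $1.1762\ldots$ is a Salem number, so this applies to $\gamma=0.8501\ldots$, which is revealing by Corollary 1.

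## Discussion and Conclusions

For a consistent judge and the discount factors common in practice, a coarse scale need not limit the accuracy of the learned reward. One proper boundary between two grades determines the reward up to scale, including at states far beyond the effective horizon $1/(1-\gamma)$.

The stay action is a convenience. On a grid without one, two back-and-forth loops that satisfy (1) form a vernier of period 2, and Theorems 1 and 2 apply to every rational $\gamma>G^{-1/2}=0.786\ldots$.

The results have three limits. First, the classification leaves open a countable set of discount factors between $0.618\ldots$ and $0.707\ldots$, namely those whose reciprocals are non-Pisot roots of polynomials with coefficients in $\{-1,0,1\}$. Second, Theorem 4 bounds the expert's effort, but we do not know how to construct its trajectories in polynomial time. Third, rounding must be the judge's only error. If scores can also be perturbed arbitrarily near the boundaries, a bounded-noise analysis is still needed for that part of the error.
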